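# Output-Sensitive Near Neighbor Search for Stable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Engels, Coleman and Shrivastava showed that group testing and locality-sensitive hashing (LSH) find the nearest neighbor of a $\gamma$-stable query in time $\tilde O(N^{1/2+\gamma})$, which is sublinear for $\gamma<1/2$. Throughout that range, we report all $K$ nearest neighbors of a query that is $\gamma$-stable at rank $K$ in time $\tilde O(N^{\rho}+K)$, where $\rho=\gamma/(1+\gamma)$. The result holds for every $K$ and every LSH family. The best previous bound in this generality was $\tilde O(K^{1-\rho}N^{\rho})$, due to Ahle, Aumüller and Pagh. Our index has size $\tilde O(N^{1+\rho})$, is built in one pass, and sees the data only through hash values. For $\gamma\ge 1/2$ we also improve the previous bound by a polynomial factor. Finally, we give an additive bound, with a larger exponent, that needs no stability assumption.

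## 1 Introduction

A similarity index preprocesses a dataset $D$ of $N$ points so that the points most similar to a query $y$ can be listed quickly. Most of the theory asks for one such point. Group testing suggests a broader task: call the $K$ nearest neighbors "positives" and recover all of them. The FLINNG index of Engels, Coleman and Shrivastava [12] is designed around this task, and its stability condition is stated for general $K$. Its main theorem, however, covers only $K=1$.

**Applications:** De-duplication, plagiarism detection and the clustering of sequencing reads all need every match. The number of matches varies widely between queries and can be polynomial in $N$. For these tasks, one would like to pay for the search once and then pay a small amount per reported point.

The obstacle is repetition. An LSH index needs many tables to catch a neighbor whose similarity is just above the threshold. A closer neighbor appears in a large number of those tables and is read again in each one. With $K$ such neighbors, the repeated reads dominate the query time.

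### 1.1 Our Contribution

We delete redundant entries from the hash tables and replace them with a sparse directed graph on the data. A query finds some neighbors in the tables and reaches the rest through the graph. The table compares query times for an arbitrary LSH family, with $\rho=\gamma/(1+\gamma)$ and lower-order factors omitted.

| Method | Query time | $\gamma=1/3$, $K=N^{1/4}$ |
|---|---|---|
| FLINNG [12, Lemma 2 and Theorem 4] | $N^{1/2+\gamma}+K\sqrt N$ | $N^{5/6}$ |
| Classical LSH [13] | $KN^{\rho}$ | $N^{1/2}$ |
| Multi-level LSH [1] | $K(N/K)^{\rho}$ | $N^{7/16}$ |
| **This paper, $\gamma<1/2$** | $N^{\rho}+K$ | $N^{1/4}$ |
| **This paper, $\gamma\ge1/2$** | $N^{\rho}+K(N/K)^{\frac{2\gamma-1}{2\gamma+1}}$ | |

At $K=1$, the exponent $\rho$ is the classical one. The new result is the dependence on $K$. For $\gamma<1/2$, reporting up to $N^\rho$ neighbors costs as much as finding one, and larger outputs are reported in near-linear time. Since $\frac{2\gamma-1}{2\gamma+1}<\rho$, we gain a polynomial factor over [1] for every $\gamma>0$ and every $K=N^\kappa$ with $0<\kappa<1$.

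These bounds form Theorem 2. Theorem 3 removes the stability assumption, and Theorem 4 combines the construction with any faster index for a single neighbor.

## 2 Related Work

**Reporting with LSH:** Indyk and Motwani [13] find one near neighbor in time $\tilde O(N^\rho)$. Christiani, Pagh and Thorup [9] find the exact nearest neighbor without knowing its similarity. The closest work to ours is that of Ahle, Aumüller and Pagh [1], who choose the hash length at query time and obtain $\tilde O(K(N/K)^\rho)$. They identify $N^\rho+K$ as the natural target and approach it for families that support multi-probing. Distance-sensitive hashing [5] addresses repetition by designing special collision probabilities. We assume no such structure.

Tuning ordinary tables cannot improve on [1]. Let $2\le K\le N/2$. Take $K-1$ copies of the query, one point at similarity $s$, and all other points at similarity $s^{1/\rho}$. With hash length $h$, the query needs $\Omega(s^{-h})$ tables and reads $\Omega(s^{-h}(K+Ns^{h/\rho}))=\Omega(K^{1-\rho}N^\rho)$ entries in expectation.

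**Data-Dependent Methods and Filters:** These methods [2, 3, 4] give better exponents at some similarity thresholds and trade space for time. Their guarantees depend on the thresholds themselves, rather than on $\gamma$ alone. The grouping step in Theorem 3 is related to the removal of dense clusters in [4].

**Metric Clustering:** For an LSH similarity, $1-\mathrm{sim}$ satisfies the triangle inequality [6]. If all neighbors lie within distance $r$ and all other points lie beyond $3r$, then one neighbor determines the entire answer. This easy case requires similarities above $2/3$. At lower similarities, different answers can overlap and two neighbors of a query can have similarity zero.

**Graphs:** Graph indices such as HNSW [16] walk toward the query. Daliri et al. [11] obtain worst-case guarantees for graph search by simulating LSH. Our graph is used only after a neighbor has been found.

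**Group Testing:** FLINNG uses distance-sensitive Bloom filters [15] as tests. Shah, Mittal and Rajwade [17] apply group testing to range search.

We also use three standard ideas: drawing all hash keys from one short sketch [8, 10], the Johnson bound [14], and charging search work to the output [7].

## 3 Background

**Formal Problem Statement:** Write $s_1\ge\dots\ge s_N$ for the similarities of the data points to $y$. The query is fixed independently of the randomness in the index.

**Definition 1 (Randomized $K$-Nearest Neighbors).** Given $D$ and $\delta\in(0,1/2)$, build an index that, on input $y$ and $K$, returns exactly the $K$ most similar points with probability at least $1-\delta$.

**Definition 2 ($\gamma$-Stable Query [12]).** A query is $\gamma$-stable at rank $K$ if $s_{K+1}<s_K$ and
$$\frac{\log s_K}{\log s_{K+1}-\log s_K}\le\gamma .$$
The last condition is equivalent to $s_{K+1}\le s_K^{1/\rho}$, where $\rho=\gamma/(1+\gamma)$.

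### 3.1 Group Testing

Fix thresholds $0<S_L<S_H<1$. A point is *positive* if its similarity to $y$ is at least $S_H$, and *negative* if it is at most $S_L$. The query is *separated* if every point is positive or negative. When thresholds are given, we put $\rho=\log S_H/\log S_L$.

A *group test* is a data structure for a set of points. It answers yes if the set contains a positive and no if all its points are negative, in each case with probability at least $2/3$.

### 3.2 Locality-Sensitive Hashing

As in [12], we can sample hash functions with $\Pr[h(x)=h(z)]=\mathrm{sim}(x,z)$. Concatenating $t$ independent functions gives collision probability $\mathrm{sim}(x,z)^t$. Sampling, storing and evaluating one function have unit cost, and a hash value fits in one word. The notation $\tilde O$ hides a power of $\log N$ that may depend on fixed parameters such as $\gamma$.

## 4 Algorithm

We first describe an index for fixed thresholds. It has two integer parameters, $t\ge1$ and $1\le k\le\ell$. Set
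$$\ell=\lceil\log_2N\rceil,\quad \eta=\frac1{4\ell},\quad a=S_H^t,\quad b=S_L^t,\quad d=\left\lceil\frac{3\ln(40N)}{\eta^2b}\right\rceil, \tag{1}$$
$$\mu=\frac{2b}{\eta a},\quad \theta=\sqrt{2\mu},\quad m=\left\lceil\frac4\theta\right\rceil,\quad \Delta=\left\lceil\frac2\mu\right\rceil,\quad R=\left\lceil 2(d+4)a^{-k}\right\rceil. \tag{2}$$
We take $t$ large enough that $\theta\le1$, or equivalently $b\le\eta a/4$.

**Sketches:** Draw $g_1,\dots,g_d$ independently, each a concatenation of $t$ LSH functions. Store $(g_1(x),\dots,g_d(x))$ for every data point. For $T\subseteq[d]$, write $\|T\|=|T|/d$. The *agreement set* of two points is
$$A(x,z)=\{i\in[d]:g_i(x)=g_i(z)\}.$$
The query *accepts* $x$ if $\|A(x,y)\|>(1+\eta)b$.

**Tables:** Draw tuples $I_1,\dots,I_R\in[d]^k$ independently and uniformly. The key of $x$ in table $r$ is $(g_i(x))_{i\in I_r}$. We write $I_r\subseteq T$ if every entry of $I_r$ lies in $T$.

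The index has levels $0,1,2,\dots$, each with its own $R$ tables using these same tuples. Every point resides at one level and has a set $F(x)\subseteq[d]$ of *free* coordinates. It is stored in table $r$ of its level exactly when $I_r\subseteq F(x)$. A bucket lists its entries in order of arrival at the level.

A *window* is a run of at most $m$ consecutive entries in a bucket. Whenever an insertion or deletion at level $j$ brings an earlier entry $z$ and a later entry $w$ into a common window, we add $(z,w,j)$ to a queue.

**Algorithm 1: Index Construction**

```
Place(x, j):
    x now resides at level j, and F(x) ← [d]
    append x to its R buckets at level j

for each x in D:
    compute the sketch of x and call Place(x, 0)
    while the queue is not empty:
        remove a triple (z, w, j)
        if z and w reside at level j and ‖A(z,w) ∩ F(w)‖ > μ:
            add an arc z → w with label j
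            F(w) ← F(w) \ A(z,w)
            delete w from each table r with I_r not contained in F(w)
            if z has Δ outgoing arcs with label j:
                delete z from the tables of level j
                Place(z, j+1)
```

Arcs are never deleted.

**Algorithm 2: Index Query**

```
compute the sketch of y
read the bucket of y in every table at every level
mark each accepted entry
while some marked point z has not been expanded:
    expand z: for each arc z → w, mark w if w is accepted
return the marked points
```

**Intuition:** An arc $z\to w$ makes $z$ responsible for the coordinates it shares with $w$. Suppose that $w$ is positive. If $z$ is also positive, the query can reach $w$ from $z$. If $z$ is negative, few of the shared coordinates agree with the query, so $w$ lost little by giving them up. Separation ensures that one of these two cases applies. The levels prevent any point from acquiring too many outgoing arcs.

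## 5 Theory

*Proof Sketch:* We show that every positive can be reached from one that keeps almost all of its agreement with the query. We then show that most entries in a window have free agreement less than $\theta\approx\sqrt{b/a}$. If $\theta\le a$, each such point is read only polylogarithmically many times. This condition is roughly $b\le a^3$, which corresponds to $\gamma<1/2$. Complete proofs are in the supplementary materials.

Throughout, $P$ denotes a factor bounded by a fixed polynomial in $t$, $\ell$ and $1/b$. Its value may change between occurrences.

### 5.1 The Index: Size and Accuracy

**Lemma 1.** *Algorithm 1 uses only levels $0,\dots,\ell$ and takes time and space $PNa^{-k}$. When it ends:*

1. *Each point has fewer than $1/\mu$ incoming arcs and at most $\Delta$ outgoing arcs with any given label.*
2. *If $z$ precedes $x$ in a window, then $\|A(z,x)\cap F(x)\|\le\mu$.*

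For a query $y$, define the *free agreement set*
$$T(x)=A(x,y)\cap F(x).$$
The query reads $x$ in table $r$ exactly when $I_r\subseteq T(x)$. A *seed* is a positive with $\|T(x)\|\ge(1-2\eta)a$.

Call the sketches *faithful* if $\|A(x,y)\|\ge(1-\eta)a$ for every positive and $\|A(x,y)\|\le(1+\eta)b$ for every negative. In that case all positives are accepted and all negatives are rejected.

**Lemma 2.** *The sketches are faithful with probability at least $39/40$. If they are faithful and the query is separated, every positive is reachable from a seed by a directed path of positives.*

### 5.2 Bounding the Scan Cost

The first lemma is a form of the Johnson bound [14]. The second holds for all sets at once, which we need because the free sets depend on the tuples.

**Lemma 3.** *Let $\mu>0$ and $\theta=\sqrt{2\mu}$. If $T_1,\dots,T_n\subseteq[d]$ satisfy $\|T_i\|\ge\theta$ and $\|T_i\cap T_j\|\le\mu$ for $i\ne j$, then $n\le2/\theta$.*

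**Lemma 4.** *Let $Z(T)$ be the number of indices $r$ with $I_r\subseteq T$. With probability at least $0.96$, every $T\subseteq[d]$ satisfies both of the following:*

1. *$Z(T)\le2R\|T\|^k+d+6$.*
2. *If $\|T\|\ge(1-2\eta)a$, then $Z(T)\ge1$.*

### 5.3 Query Time Analysis

**Theorem 1.** *For a separated query with $K$ positives, with probability at least $7/8$, Algorithm 2 returns exactly the positives within time*
$$P\left(a^{-k}\left(1+Nb^k+K\theta^k\right)+K\right). \tag{3}$$

We now choose $t$ and $k$ and remove the need to know the thresholds. As in [12], the relevant similarities are treated as constants, which we make explicit with a parameter $\sigma$. Some such parameter is needed, since a neighbor of similarity $s$ collides with the query only once in $1/s$ hash evaluations on average.

**Theorem 2 (Main Theorem).** *Fix $\gamma>0$ and $\sigma\in(0,1/2)$, and let $\rho=\gamma/(1+\gamma)$. For every LSH family there is an index, built in one pass and without knowledge of $K$, that solves the randomized $K$-nearest neighbor problem for every $1\le K<N$ and every query that is $\gamma$-stable at rank $K$ with $s_K\ge\sigma$ and $s_{K+1}\le1-\sigma$.*

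*(a) If $\gamma<1/2$, the space and construction time are $\tilde O(N^{1+\rho}\log\frac1\delta)$, and*
$$t_{\mathrm{query}}=\tilde O\left((N^{\rho}+K)\log\tfrac1\delta\right).$$

*(b) If $\gamma\ge1/2$, the space and construction time are $N^{1+\rho+o(1)}\log\frac1\delta$, and*
$$t_{\mathrm{query}}\le N^{o(1)}\left(N^{\rho}+K\,(N/K)^{\frac{2\gamma-1}{2\gamma+1}}\right)\log\tfrac1\delta .$$

### 5.4 Unstable Queries and Other Tests

If some points lie between the thresholds, the paths in Lemma 2 can break. A variant of the index uses paths of length one and tolerates any number of such points.

**Theorem 3.** *Fix thresholds with $\rho<1/3$, and fix $\varepsilon>0$. There is an index of size $\tilde O(N^{1+\rho}\log\frac1\delta)$, built in polynomial time, with the following guarantee for every query. With probability at least $1-\delta$, it returns all positives and no negatives in time*
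$$\tilde O\left(\left(N^{\frac{4\rho}{1+3\rho}+\varepsilon}+W\right)\log\tfrac1\delta\right),$$
*where $W$ is the number of points with similarity greater than $S_L$.*

In terms of $\gamma=\rho/(1-\rho)$, we have $\frac{4\rho}{1+3\rho}=\frac{4\gamma}{1+4\gamma}$, which is always less than $1/2+\gamma$.

We can also search the buckets with any group test that is faster than LSH.

**Theorem 4.** *Fix thresholds and $0\le\tau\le\rho$. Suppose that every set of $n\le N$ points has a group test with query time $n^\tau N^{o(1)}$ and space $n^{1+\tau}N^{o(1)}$. Let $1\le K\le N^{(1-\rho)/2}$ and $\lambda=2(\rho-\tau)/(1-\rho)$. There is an index of size $N^{1+\tau+o(1)}K^\lambda$ that, for every separated query with at most $K$ positives, returns exactly the positives with probability at least $3/4$ in time*
$$N^{o(1)}\left(N^\tau K^\lambda+K\right).$$

For example, Andoni and Razenshteyn [4] solve $c$-approximate near neighbor search on $n$ points in $\{0,1\}^{d}$ with query time $dn^{1/(2c-1)+o(1)}$ and space $n^{1+1/(2c-1)+o(1)}+O(dn)$. Mapping each LSH value to a random bit gives expected relative distance $(1-\mathrm{sim})/2$. We may therefore take any $\tau>1/(2c-1)$, where $c=(1-S_L)/(1-S_H)$. At $S_H=0.7$ and $S_L=0.3$, Theorem 4 gives time $N^{0.273}K^{0.07}+K$, up to a factor $N^{o(1)}$. Applying the same tests directly to $K$ equal parts of the dataset gives $N^{0.273}K^{0.727}$.

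## 6 Implementation

Buckets are doubly linked lists, located through a balanced search tree indexed by level, table and key. Each point stores pointers to its table entries and a list of outgoing arcs. One insertion or deletion brings at most $m$ new pairs into a common window, and these are found by inspecting the adjacent entries. The query keeps its marked points in another search tree, so it never initializes an array of length $N$. After hashing, the only operation on two data points is to compare their sketches coordinate by coordinate.

## 7 Discussion

Stability restricts how the answers to different queries can overlap. For $\gamma<1/2$, this restriction lets a graph of polylogarithmic degree replace nearly all repeated table reads. The conclusion holds for any LSH family, including at similarities where the triangle inequality gives no information.

**Limitations:** For $\gamma>1/2$, our bound is $N^{\rho+o(1)}$ when $K\le N^{1/(2+2\gamma)}$, but we do not prove an additive bound for all $K$. We also do not know whether the exponent in Theorem 3 can be reduced to $\rho$. The hidden logarithmic factors are large and grow as $\gamma$ approaches $1/2$. We have run no experiments and make no claim about practical speed.

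# Supplementary Materials

## A Proofs

Equality of hash values is transitive, so any three points satisfy
$$A(x,y)\cap A(x,z)\subseteq A(y,z). \tag{4}$$
Since $k\le\ell$ and $\eta=1/(4\ell)$, we also have
$$(1-2\eta)^k\ge\tfrac12,\qquad (1+\eta)^k\le2. \tag{5}$$

### A.1 The Index: Size and Accuracy

**Proof of Lemma 1.** A point is placed at each level at most once. While it stays there, its free set only shrinks. Each incoming arc removes more than a $\mu$ fraction of $[d]$ from that set, so there are fewer than $1/\mu$ such arcs. The point leaves when it has $\Delta$ outgoing arcs with that label. This proves part 1.

At any moment, let $N_j$ count the points that have been placed at level $j$. Counting arcs with label $j$ gives
$$\Delta N_{j+1}\le N_j/\mu .$$
Thus $N_{j+1}\le N_j/2$. No level above $\ell$ is used, there are at most $2N$ placements, and there are at most $2N/\mu$ arcs.

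At most $2NR$ entries are appended, and each is deleted at most once. Hence at most $4NRm$ triples enter the queue, and the algorithm terminates. Examining a triple costs $P$. Updating the tables after a new arc costs $PR$. Since $d,m,1/\mu\le P$ and $R\le Pa^{-k}$, the total time and space are $PNa^{-k}$.

Finally, suppose $z$ precedes $x$ in a window at level $j$ when the algorithm ends. The triple $(z,x,j)$ was queued, and it was examined while both points resided at level $j$. After that examination, $\|A(z,x)\cap F(x)\|\le\mu$ held, whether or not an arc was added. The set $F(x)$ has not grown since. This proves part 2. ∎

**Proof of Lemma 2.** The count $|A(x,y)|$ is binomial with $d$ trials and success probability $\mathrm{sim}(x,y)^t$. By Chernoff bounds, a positive violates faithfulness with probability at most $e^{-\eta^2ad/2}$, and a negative with probability at most $e^{-\eta^2bd/3}$. Both are at most $1/(40N)$. A union bound proves the first claim, using only the parameters in (1).

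For the second claim, order the points by decreasing final level, and within a level by arrival time. We use induction along this order.

Let $x$ be a positive at level $j$. Call $z$ a *parent* of $x$ if there is an arc $z\to x$ with label $j$. A parent arrived at level $j$ before $x$ and now resides at level $j$ or higher. It therefore precedes $x$ in the order. If some parent is positive, the induction hypothesis gives a path to that parent, which we extend to $x$.

Otherwise every parent is negative, because the query is separated. The complement of $F(x)$ is the union of $A(z,x)$ over the parents $z$. By (4) and Lemma 1,
$$\|A(x,y)\setminus F(x)\|\le\sum_{z\text{ parent of }x}\|A(z,y)\|\le\frac{2b}{\mu}=\eta a .$$
Hence $\|T(x)\|\ge(1-2\eta)a$, and $x$ is itself a seed. ∎

### A.2 Bounding the Scan Cost

**Proof of Lemma 3.** Put $S=\sum_i\|T_i\|$, so $S\ge n\theta$. Apply Cauchy–Schwarz to the sum of the indicator functions of the sets:
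$$S^2\le\sum_{i,j}\|T_i\cap T_j\|\le S+n^2\mu=S+\frac{(n\theta)^2}{2}\le S+\frac{S^2}{2}.$$
Thus $n\theta\le S\le2$. ∎

**Proof of Lemma 4.** Fix $T$ and put $p=\|T\|^k$. Then $Z(T)$ is binomial with parameters $R$ and $p$, so $\mathbb E\,2^{Z(T)}=(1+p)^R\le e^{Rp}$. Markov's inequality gives
$$\Pr[Z(T)>2Rp+d+6]\le e^{Rp}\,2^{-2Rp-d-6}\le2^{-d-6}.$$
If $\|T\|\ge(1-2\eta)a$, then $p\ge a^k/2$ by (5), and
$$\Pr[Z(T)=0]\le e^{-Rp}\le e^{-d-4}.$$
A union bound over the $2^d$ sets gives failure probability at most $2^{-6}+e^{-4}<0.04$. ∎

### A.3 Query Time Analysis

**Proof of Theorem 1.** Condition on faithful sketches. The tuples are independent of the sketches. By (5), the expected number of pairs $(x,r)$ with $x$ negative and $I_r\subseteq A(x,y)$ is at most $2RNb^k$. With probability at least $19/20$, there are at most $40RNb^k$ such pairs. This bounds the number of negative entries read, whatever the free sets are.

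Faithfulness, this bound and Lemma 4 hold together with probability at least $1-0.025-0.05-0.04>7/8$. Assume that they do.

**Accuracy:** By Lemma 4, the query reads every seed. All positives are accepted, so Lemma 2 shows that all are eventually marked. No negative is accepted.

**Table Cost:** Call $x$ *heavy* if $\|T(x)\|\ge\theta$, and *light* otherwise. If $z$ precedes $x$ in a window, then (4) and Lemma 1 give
$$\|T(z)\cap T(x)\|\le\|A(z,x)\cap F(x)\|\le\mu. \tag{6}$$
By Lemma 3, a window has at most $2/\theta\le m/2$ heavy entries. Cut a bucket into full windows and a remainder of fewer than $m$ entries. It follows that the length of the bucket is at most $m$ plus twice its number of light entries.

By Lemma 4, each light positive is read at most $2R\theta^k+d+6$ times. The query opens at most $(\ell+1)R$ buckets, so it reads at most
$$(\ell+1)Rm+80RNb^k+2K(2R\theta^k+d+6)$$
entries. Each lookup and each entry costs $P$.

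**Graph Cost:** Only positives are expanded. Each is expanded once and has at most $(\ell+1)\Delta$ outgoing arcs, for a total cost of $PK$. Substituting $R\le Pa^{-k}$ gives (3). ∎

**Proof of Theorem 2.**

**Choosing the Thresholds:** Put
$$u_0=\rho\ln\frac1{1-\sigma},\qquad u_1=\ln\frac1\sigma,\qquad u=\max\{u_0,\ln(1/s_K)\}.$$
The hypotheses give $u\in[u_0,u_1]$, $s_K\ge e^{-u}$ and $s_{K+1}\le e^{-u/\rho}$. In particular, $s_K-s_{K+1}$ is at least a positive constant depending only on $\gamma$ and $\sigma$.

Store an additional sketch of $O(\log N)$ independent LSH values per point. By Hoeffding's inequality and a union bound, with probability at least $7/8$ its collision counts rank each of the $K$ nearest neighbors above every other point. For bounded $N$, this ranking replaces the index below. We may therefore assume that $N$ is large.

For each of the $O(\log N)$ values $v=u_0(1+\eta)^i\le u_1$, with $i\ge0$ an integer, use the thresholds
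$$S_H=e^{-(1+\eta)v},\qquad S_L=e^{-v/\rho}.$$
One value satisfies $v\le u<(1+\eta)v$. For that value, the query is separated and its positives are exactly the $K$ nearest neighbors.

Every pair of thresholds has exponent $\rho'=(1+\eta)\rho$, so $a=b^{\rho'}$. Note that $N^{\rho'}\le2N^\rho$. All thresholds are bounded away from $0$ and $1$.

**Choosing $t$ and $k$ for $\gamma<1/2$:** Here $\rho<1/3$, so $1-3\rho'$ is bounded below by a positive constant. Take the least $t$ with $b^{1-3\rho'}\le\eta/4$. Then
$$\theta^2=\frac{4b}{\eta a}\le\frac{b^{3\rho'}}a=a^2,\qquad \frac1b\le\frac1{S_L}\left(\frac4\eta\right)^{1/(1-3\rho')}.$$
Thus $\theta\le a$, $t=O(\log\log N)$ and $P=\tilde O(1)$.

Take the least $k$ with $b^k\le1/N$. Since $b\le1/2$, we have $k\le\ell$. Also $a^{-k}\le(N/b)^{\rho'}=\tilde O(N^\rho)$. The bound (3) becomes $\tilde O(N^\rho+K)$. Lemma 1 gives space and construction time $\tilde O(N^{1+\rho})$.

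**Choosing $t$ and $k$ for $\gamma\ge1/2$:** Take the least $t$ with $b\le e^{-\sqrt{\ln N}}$. Then $P=N^{o(1)}$, and $\theta\le1$ for large $N$. Build an index for each $1\le k\le\lceil\ln N/\ln(1/b)\rceil$. There are $O(\sqrt{\log N})$ such values, and the total space and construction time are $N^{1+\rho+o(1)}$.

For any $M\in[1,N]$, take the least $k\ge1$ with $b^{-k}\ge M$. Then
$$a^{-k}\le M^\rho N^{o(1)},\qquad \theta^k=(4/\eta)^{k/2}\,b^{k(1-\rho')/2}\le M^{-(1-\rho)/2}N^{o(1)}. \tag{7}$$
Consequently, (3) is at most
$$N^{o(1)}\left(M^\rho+NM^{\rho-1}+KM^{(3\rho-1)/2}+K\right).$$

The query uses $M=\min\{N,(N/K)^{2/(1+\rho)}\}$. Put
$$\beta=\frac{3\rho-1}{1+\rho}=\frac{2\gamma-1}{2\gamma+1}\ge0.$$
The first term is at most $N^\rho$. The second equals either $N^\rho$ or $K(N/K)^\beta$. The last two are at most $K(N/K)^\beta$.

**Combining Results:** Query every pair of thresholds, abandoning a search if it exceeds the bound just proved. Take the union of the returned sets and keep the $K$ points ranked highest by the additional sketch. The result is correct with probability at least $3/4$.

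Finally, use $O(\log(1/\delta))$ independent copies and return the points reported by a majority. By a Chernoff bound, a majority of the copies are exactly correct with probability at least $1-\delta$. All copies can be built together as the points arrive, since only sketches are revisited. ∎

### A.4 Unstable Queries

**Proof of Theorem 3.** By decreasing $\varepsilon$, assume $3\rho+2\varepsilon\le1$. Use the parameters in (1), with the least $t$ such that $b^\varepsilon\le\eta/2$. Then $P=\tilde O(1)$. We keep the sketches and the acceptance rule, but replace (2) as follows.

Let $M=N^{1/(1+3\rho)}$, take the least $k$ with $b^{-k}\ge M$, and put
$$\mu=\frac{a^2}{2},\qquad \alpha=\eta a\mu,\qquad Q=\lceil\alpha^{-k}\rceil .$$
We have $k\le\ell$ and $a^3\ge\alpha\ge b^{3\rho+\varepsilon}\ge b^{1-\varepsilon}>2b$. It follows that
$$Nb^k\le M^{3\rho}\le Q=\tilde O(M^{3\rho+\varepsilon}),\qquad a^{-k}=\tilde O(M^\rho). \tag{8}$$

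**Construction:** Start with $D_0=D$. At level $j$, set $F(x)=[d]$ for all $x\in D_j$. Call distinct $x,z\in D_j$ *adjacent* if
$$\|A(x,z)\cap F(x)\cap F(z)\|>\mu.$$
A point is *crowded* if it has at least $Q$ adjacent points. While more than half of $D_j$ is crowded, do the following:

1. Choose a crowded point $z$ uniformly at random.
2. Form a *group* with center $z$, whose members are $Q$ points adjacent to $z$.
3. For each member $x$, remove $A(x,z)$ from $F(x)$.

When this stops, the crowded points form $D_{j+1}$ and the others reside at level $j$. There are at most $\ell+1$ levels.

A point is a member of fewer than $1/\mu$ groups at each level. Level $j$ therefore creates at most $|D_j|/(\mu Q)$ groups, so the construction takes polynomial time. Conditional on the past, each step selects a given center with probability at most $2/|D_j|$. Hence, for fixed sketches and every point $z$,
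$$\mathbb E[\text{number of groups centered at }z]\le\frac{2(\ell+1)}{\mu Q}. \tag{9}$$

Now draw two independent collections of uniform tuples from $[d]^k$.

- The first defines $R=\lceil2a^{-k}\ln(40N)\rceil$ *point tables*. Store $x$ in a table when its tuple lies in the final set $F(x)$.
- The second defines $R'=\lceil Q\ln(40N)\rceil$ *group tables*. In each one, store a pointer to every group under the key of its center.

There are at most $2N/(\mu Q)$ groups, so the groups and their tables occupy $\tilde O(N)$ words. The point tables occupy $\tilde O(NM^\rho)\le\tilde O(N^{1+\rho})$ words.

**Query:** Read the bucket of $y$ in every table. Open each group found, once, if its center is accepted. Return all accepted points from the point tables and the opened groups.

**Accuracy:** Condition on faithful sketches. No negative is accepted, and every positive is accepted because $(1-\eta)a>\alpha>2b$. Let $x$ be positive.

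If $\|T(x)\|\ge(1-2\eta)a$, the point tables miss $x$ with probability at most $e^{-Ra^k/2}\le1/(40N)$.

Otherwise $\|A(x,y)\setminus F(x)\|>\eta a$. These coordinates were removed by fewer than $1/\mu$ groups. By (4), the center $z$ of one of them satisfies $\|A(z,y)\|>\eta a\mu=\alpha$. This center is accepted. The group tables miss its group with probability at most $e^{-R'\alpha^k}\le1/(40N)$.

Thus all positives are returned with conditional probability at least $39/40$.

**Time:** The adjacency graph on the residents of one level has maximum degree less than $Q$, so it splits into $Q$ independent sets. Within each set, (4) gives $\|T(x)\cap T(z)\|\le\mu$. By Lemma 3 with $\theta=a$, at most $2Q/a$ residents of the level have $\|T(x)\|\ge a$.

The expected number of entries read from the point tables is therefore at most
$$R\left(\frac{2Q(\ell+1)}a+Wa^k+2Nb^k\right)=\tilde O(a^{-k}Q+W).$$
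By (9), the expected number read from the group tables is at most
$$R'\,\frac{2(\ell+1)}{\mu Q}\left(W+2Nb^k\right)=\tilde O(W+Q).$$
At most $W$ points are accepted, so (9) also bounds the expected total size of the opened groups by $2(\ell+1)W/\mu=\tilde O(W)$.

Including the $R+R'$ lookups and using (8), the expected time is $\tilde O(M^{4\rho+\varepsilon}+W)$. By Markov's inequality, the time exceeds twenty times this bound with probability at most $1/20$. Accounting for faithfulness, a copy is correct and meets the time bound with probability at least $9/10$.

**Combining Results:** Run $O(\log(1/\delta))$ independent copies in round-robin order until three quarters have finished. Return the points reported by more than a quarter of all copies. With probability at least $1-\delta$, more than three quarters of the copies are correct and meet the time bound. On that event the search stops in time. More than half of all copies report every positive, and fewer than a quarter report any negative. ∎

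### A.5 Other Tests

**Proof of Theorem 4.** Take the least $t$ with $b\le e^{-\sqrt{\ln N}}$. Let $M=K^{2/(1-\rho)}\le N$, and take the least $k\ge1$ with $b^{-k}\ge M$. Use the parameters (1) and (2). The calculation in (7) holds for every fixed $\rho<1$, and gives $R\le M^\rho N^{o(1)}$ and $K\theta^k\le N^{o(1)}$.

Run Algorithm 1 with a different queue rule. When $x$ is placed at level $j$, queue $(z,x,j)$ for every earlier resident $z$ of that level, and queue nothing else. The bounds on levels and arcs in Lemma 1 are unchanged, as is Lemma 2. The free sets no longer depend on the tuples, and (6) now holds for all pairs at a level. By Lemma 3, each level has at most $2/\theta$ heavy points.

Condition on faithful sketches. The expected number of positive entries in the query's buckets is at most
$$R\left(\frac{2(\ell+1)}\theta+K\theta^k\right)\le M^\rho N^{o(1)}.$$
With $n=\lceil N/M\rceil$, the expected number of negative entries is at most $2RNb^k\le2Rn$. With probability at least $9/10$, both counts are at most twenty times these bounds.

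Cut each bucket into blocks of $n$ entries and at most one shorter block. Build a balanced binary tree on each block, with a group test at every node. Repeat each test $O(\log N)$ times to reduce its error probability to $N^{-4}$. There are at most $2NR$ nodes, so all tests answer the query correctly with probability $1-o(1)$.

In place of scanning a bucket, test the root of each block and recurse below the nodes that answer yes. This finds all positive entries. It uses one test per block and $O(\log N)$ tests per positive entry, for a total of $M^\rho N^{o(1)}$ tests. Their cost is
$$M^\rho n^\tau N^{o(1)}=N^{\tau+o(1)}M^{\rho-\tau}=N^{\tau+o(1)}K^\lambda .$$
By Lemma 4, the entries found include all seeds. The graph search then returns the remaining positives in time $KN^{o(1)}$.

The total failure probability is at most $0.025+0.1+0.04+o(1)$, which is below $1/4$ for large $N$. For bounded $N$, we test each point separately. The space is $NR\,n^\tau N^{o(1)}\le N^{1+\tau+o(1)}K^\lambda$. ∎
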